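\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\sgn}{sgn}

\title{Global root selection by the Langlie procedure\\ for mildly non-monotone response curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity test searches for a stimulus at which the response probability $F$ equals $1/2$. If $F$ is not monotone there may be several, and the Robbins--Monro procedure can settle on any upward crossing. We prove that Langlie's procedure of 1962, whose full sequence of inputs fails to converge, makes a global choice when the reversals of $F$ are shallow. Let $F$ be Lipschitz, start below $1/2$ and end above it. Suppose that $2F-1=\eps\varphi$ on an interval surrounding all crossings and that $F$ is nondecreasing elsewhere, where $\varphi$ has finitely many zeros and $\eps$ is below a constant depending on $\varphi$. If the threshold with the smallest misclassification error is unique, then the inputs chosen when the total numbers of successes and failures agree converge to it almost surely. At a simple crossing the error after $n$ trials is $O(n^{-1/4}\log^2n)$. No model, step sizes or cooling schedule are involved. We also identify, through weighted areas, the crossings selected in other parts of the procedure's memory. The restriction on $\eps$ is unnecessary for a single crossing and cannot be dropped in general, but it can be enforced by mixing fair coin tosses into the experiment.
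\end{abstract}

\section{Introduction}
In a sensitivity test, specimens are exposed one at a time to stimuli $X_1,X_2,\dots$ from an interval $[a,b]$. Trial $n$ ends in a success, $Y_n=+1$, with conditional probability $F(X_n)$ given the past, and otherwise in a failure, $Y_n=-1$. The response curve $F$ is unknown, and the usual aim is to find a stimulus at which it equals $1/2$. We call such a stimulus a \emph{crossing}.

The design of \citet{langlie} is one of the standard tools for this task \citep{dod,roediger}. It starts at $X_1=(a+b)/2$. After $n$ trials, let $p_n$ be the largest $p\geq1$ with $Y_p+\dots+Y_n=0$, if there is one. Then
\begin{equation}\label{eq:rule}
X_{n+1}=\begin{cases}(X_{p_n}+X_n)/2&\text{if $p_n$ exists},\\
(a+X_n)/2&\text{if it does not and $Y_n=+1$},\\
(X_n+b)/2&\text{if it does not and $Y_n=-1$}.\end{cases}
\end{equation}
The rule can reach arbitrarily far into the past, which makes it hard to analyze. \citet{csh} developed likelihood theory for a Markovian simplification. For the design with full memory, \citet{christensen} showed that the decisive object is the walk $S_n=Y_1+\dots+Y_n$, with $S_0=0$. Each time it reaches a new value, the input jumps halfway to $a$ or $b$. For a distribution function with $0<F(a)$ and $F(b)<1$ this happens infinitely often, so the inputs almost surely fail to converge to any quantile in $(a,b)$. He concluded that the procedure depends on a parametric model in a way that the procedure of \citet{rm} does not.

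\begin{remark}
In \eqref{eq:rule} the average is taken with the first trial of the balanced block, as in Langlie's prescription. The formula displayed by \citet{christensen} uses the trial just before the block. His argument applies to either indexing. All results below concern \eqref{eq:rule}.
\end{remark}

We ask what the procedure gains from never settling down. The question is sharpest when $F$ has several crossings, as it can when two failure mechanisms compete. The shatter gap in armor testing is an example \citep{chang}. The Robbins--Monro procedure is local: under standard conditions it converges to each upward crossing with positive probability \citep[Section~7]{benaim}. The classical remedy is to inject noise and reduce it according to a slow cooling schedule \citep{gelfand}. The natural global target is the minimizer $x^*$ of
\begin{equation}\label{eq:risk}
\mathcal R(x)=\int_a^xF(y)\diff y+\int_x^b\{1-F(y)\}\diff y,
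\end{equation}
the integrated error of predicting success exactly at the stimuli above $x$. Since $\mathcal R'=2F-1$, two crossings are compared through the signed area between $F$ and $1/2$.

In this paper, we prove that the Langlie procedure makes this comparison by itself, provided that the reversals of $F$ are shallow. Consider the input chosen at the latest time of overall balance,
\begin{equation}\label{eq:estimator}
\widehat\xi_n=X_{\rho_n+1},\qquad \rho_n=\max\{0\leq i\leq n:S_i=0\}.
\end{equation}
Let $F$ be Lipschitz, with $F(a)<1/2<F(b)$, finitely many crossings and a unique minimizer $x^*$ of \eqref{eq:risk}. We show that $\widehat\xi_n\to x^*$ almost surely in each of the following cases.
\begin{enumerate}
\item[(i)] There is only one crossing.
\item[(ii)] All crossings lie in the interior of an interval on which $2F-1=\eps\varphi$, and $F$ is nondecreasing on either side of that interval. Here $\varphi$ is a fixed Lipschitz function and $0<\eps\leq\eps_0(\varphi)$.
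\item[(iii)] The curve is not restricted further, but each trial is carried out only with probability $\eps$, where $0<\eps\leq\eps_0(F)$. Otherwise a fair coin toss is recorded as its outcome.
\end{enumerate}
In (ii) and (iii), $\eps$ stays fixed as $n\to\infty$. If $F'(x^*)>0$, the error is almost surely $O(n^{-1/4}\log^2n)$. These statements follow from Theorem~\ref{thm:main}, which also treats the inputs stored away from balance. These select crossings by a weighted area rule. In addition, $\widehat\xi_n$ is strongly consistent for every distribution function with $0<F(a)$, $F(b)<1$ and a unique median in $(a,b)$, with no smoothness assumption (Proposition~\ref{prop:cdf}).

The proof writes \eqref{eq:rule} as repeated averaging of neighbors in a monotone profile, at the position of a walk. The averaging step is that of the process surveyed by \citet{aldous}, and it acts on the gaps of the profile like a toppling of the divisible sandpile \citep{levine}. The main estimate, Proposition~\ref{prop:two}, improves the Cauchy--Schwarz inequality for the step sizes by a factor of two when the outcomes are fair. Its proof adapts the oscillating test functions of homogenization theory \citep{tartar}. This factor is exactly what is needed to turn the area condition into a supermartingale, which we construct as a perturbed Lyapunov function in the sense of \citet{kushner}. The resulting rule resembles the solution formula for the Riemann problem of a conservation law \citep{osher} and the extremal current principle for driven lattice gases \citep{popkov}. No result from these works is needed in the proofs.

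\section{Elementary properties of the procedure's memory}\label{sec:elementary}
From now on we rescale so that $a=0$ and $b=1$. Write $\mu=2F-1$ and $s_n=-S_n$. The walk $s_n$ steps left after a success and right after a failure, so its next step has conditional mean $-\mu(X_{n+1})$. We call the integers \emph{sites} and the half-integers \emph{edges}. A \emph{profile} is a nondecreasing function $W$ on the edges. To \emph{average at $s$} is to replace both $W(s-\half)$ and $W(s+\half)$ by their mean, which gives another profile.

Let $W_{-1}(e)=0$ for $e<0$ and $W_{-1}(e)=1$ for $e>0$. For $n\geq0$, obtain $W_n$ from $W_{n-1}$ by averaging at $s_n$.

\begin{proposition}\label{prop:profile}
For every $n\geq0$ we have $X_{n+1}=W_n(s_n\pm\half)$. Moreover, $\widehat\xi_n$ is one of the two values $W_n(\pm\half)$.
\end{proposition}

\begin{proof}
The first claim holds for $n=0$. Assume it up to time $n-1$ and suppose that $Y_n=-1$, the other case being symmetric. Then $W_{n-1}(s_n-\half)=X_n$. If $s_n$ is a new site, then $p_n$ does not exist and $W_{n-1}(s_n+\half)=1$. Otherwise the previous visit to $s_n$ was at time $p_n-1$. The walk has stayed to the left of $s_n$ since then, so the edge $s_n+\half$ still carries $X_{p_n}$. In both cases averaging gives \eqref{eq:rule}. In the same way, one of the two edges at the origin has not changed since time $\rho_n$.
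\end{proof}

Put $\delta_0=\half$ and $\delta_n=|X_{n+1}-X_n|$ for $n\geq1$. The \emph{height} $h_n(s)=\sum_{e<s}W_n(e)$, interpolated linearly between sites, is convex with slopes in $[0,1]$. Averaging at $s_n$ replaces the height there by the mean of its two neighbors, which raises it by $\delta_n$. Hence
\[
h_n(s)=s^++J_n(s),\qquad J_n(s)=\sum_{0\leq i\leq n:\,s_i=s}\delta_i.
\]
The bounds on the slopes, and the supporting line at $s_n$, give
\begin{equation}\label{eq:height}
J_n(s)\leq h_n(0)\leq 2h_n(s)-s,\qquad h_n(0)\geq(1-X_{n+1})s_n^++X_{n+1}s_n^-.
\end{equation}

We describe the position of a site within the memory by the observable ratio
\[
r_n(s)=\frac{h_n(s)}{2h_n(s)-s}=\frac{s^++J_n(s)}{|s|+2J_n(s)}.
\]
It equals $0$ to the left of the visited sites, $\half$ at the origin and $1$ to the right of the visited sites. For $0<\theta<1$, define
\begin{equation}\label{eq:f}
P_\theta(x)=(1-\theta)x+\theta(1-x),\qquad
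f_n^\theta(s)=\theta s+(1-2\theta)h_n(s)=\{r_n(s)-\theta\}\{2h_n(s)-s\}.
\end{equation}
The slope of $f^\theta_n$ along the edge $e$ is $P_\theta(W_n(e))$. Thus $f_n^\theta$ is increasing, $1$-Lipschitz and unbounded in both directions. The substitutions $x\to1-x$, $s\to-s$, $\theta\to1-\theta$ and $\mu(x)\to-\mu(1-x)$ preserve the whole setting, and we refer to them as \emph{reflection}.

The next lemma says that the walk cannot climb far against a drift.

\begin{lemma}\label{lemma:uphill}
Almost surely, the following holds for all large $n$. Whenever $0\leq j<k\leq n$ and $s_k-s_j=D\geq1$, there is an $i\in(j,k]$ with $\mu(X_i)<4D^{-1}\log n$.
\end{lemma}

\begin{proof}
Fix $j$ and $D$, and put $c=4D^{-1}\log n$. If $\mu(X_i)\geq c$, Hoeffding's lemma bounds the conditional mean of $e^{-cY_i}$ by $e^{-c^2/2}$. So $\exp\{c(s_i-s_j)\}$, stopped as soon as $\mu(X_{i+1})<c$, is a supermartingale. It reaches $e^{cD}$ with probability at most $n^{-4}$. Sum over the at most $n^2$ pairs $(j,D)$ and apply the Borel--Cantelli lemma.
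\end{proof}

\begin{lemma}\label{lemma:growth}
Let $F$ be Lipschitz with $F(0)<\half<F(1)$, and put $R_n=\max_{i\leq n}|s_i|$. There is a $c>0$ such that almost surely $R_n\geq cn^{1/4}$ and $h_n(0)\geq cR_n$ for all large $n$.
\end{lemma}

\begin{proof}
Consider an outcome sequence with $R_n\leq R$, where $R\geq1$ is an integer. Then $h_n(0)\leq R+1$, so $\sum_{i\leq n}\delta_i\leq(2R+1)(R+1)$ by \eqref{eq:height}. The quantity
\[
\sum_{|e|<R+1}\sgn(s_i-e)\,\mu(W_i(e))
\]
is bounded in absolute value by $2R+2$. At step $i$, the move of the walk changes it by $-2Y_i\mu(X_i)$, and the averaging changes it by $O(\delta_i)$. Therefore $\sum_{i\leq n}Y_i\mu(X_i)\leq CR^2$, and the sequence has probability
\[
2^{-n}\prod_{i=1}^n\{1+Y_i\mu(X_i)\}\leq2^{-n}e^{CR^2}.
\]
A simple random walk stays in $[-R,R]$ for $n$ steps with probability at most $2e^{-c'n/R^2}$. Taking $R$ to be a small multiple of $n^{1/4}$ gives the first claim by the Borel--Cantelli lemma.

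For the second, choose $v<1$ and $c_1>0$ with $\mu\geq c_1$ on $[v,1]$, and put $D=\lceil4c_1^{-1}\log n\rceil$. By reflection we may suppose that $s_k=R_n$ for some $k\leq n$. For large $n$ we have $D\leq R_n/2$. Apply Lemma~\ref{lemma:uphill} from the last visit to $R_n-D$ before time $k$. It gives a time at which the walk is at or beyond $R_n/2$ and the next input is below $v$. Then $h_n(0)\geq(1-v)R_n/2$ by \eqref{eq:height}.
\end{proof}

\section{Step sizes under fair outcomes}\label{sec:fair}
In this section $s_0=0,s_1,\dots,s_T$ is a simple symmetric random walk. Starting from an arbitrary deterministic profile $W_0$, we average at $s_1,\dots,s_T$ in turn. Let $g_i(s)=W_i(s+\half)-W_i(s-\half)\geq0$ be the gaps and $\delta_i=g_{i-1}(s_i)/2$ the step sizes. All sums over $i$ run from $1$ to $T$ unless indicated otherwise.

Averaging at a site sends half of its gap to each neighbor. This suggests the following particle. Given sites $\sigma_1,\dots,\sigma_T$, it starts at $z_0=t$. At time $i$ it makes a jump of $\pm1$, decided by an independent fair coin, if $z_{i-1}=\sigma_i$. Otherwise it stays put. Let $N^{\to}(t)$ and $N^{\leftarrow}(t)$ be its expected number of jumps, given the walk, when $\sigma_i=s_i$ and when $\sigma_i=s_{T+1-i}$, respectively. Let $\ell(t)$ be the number of $i\in\{1,\dots,T\}$ with $s_i=t$. We call an event \emph{overwhelmingly likely} if its complement has probability $O(T^{-k})$ for every $k$.

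\begin{lemma}\label{lemma:particle}
It is overwhelmingly likely that $\max_i|s_i|\leq T^{0.51}$ and that
\[
|N^{\to}(t)-\ell(t')|\leq T^{0.4},\qquad|N^{\leftarrow}(t)-\ell(t')|\leq T^{0.4}
\]
for all sites $t,t'$ with $|t-t'|\leq T^{0.26}$.
\end{lemma}

\begin{proof}
If $M_k$ is a sum of fair signs with predictable coefficients $c_i$, then
\begin{equation}\label{eq:azuma}
\prob\Big(\max_k|M_k|\geq x,\ \sum c_i^2\leq v\Big)\leq2e^{-x^2/(2v)}.
\end{equation}
This gives the first claim. The other two are invariant under translation, so we may translate either sequence $(\sigma_i)$ to make it a simple random walk from $\sigma_1=0$. They are trivial for $|t|>2T$. By a union bound it suffices to treat one pair $t,t'$, with estimates that are uniform in the pair.

Let $N_k$ count the jumps, and $\ell_k(t')$ the visits of $\sigma$ to $t'$, up to time $k$. We have $|\sigma_i-z_i|\geq1$ for $i\geq1$, and each jump raises this distance from $0$ to $1$. With $\sgn0=0$, we obtain the discrete Tanaka formulas
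\begin{align*}
N_k&=|\sigma_k-z_k|-|\sigma_1-z_1|-\sum_{i=2}^k\sgn(\sigma_{i-1}-z_{i-1})(\sigma_i-\sigma_{i-1})+N_1,\\
\ell_k(t')&=|\sigma_k-t'|-|\sigma_1-t'|-\sum_{i=2}^k\sgn(\sigma_{i-1}-t')(\sigma_i-\sigma_{i-1})+\mathbf 1\{\sigma_k=t'\}.
\end{align*}
Evaluate them at the last jump and at the last visit. By \eqref{eq:azuma}, it is overwhelmingly likely that $N_T$ and all local times are at most $T^{0.51}$. Applying \eqref{eq:azuma} to the particle's coins, it is also overwhelmingly likely that $\max_i|z_i-t|\leq T^{0.26}$.

On these events the coefficients in the two sums differ only when $|\sigma_{i-1}-t|\leq T^{0.26}$, which happens at most $3T^{0.77}$ times. One more use of \eqref{eq:azuma} shows that $|N_T-\ell(t')|\leq2T^{0.39}$ is overwhelmingly likely. By Markov's inequality, it is overwhelmingly likely that this bound fails with conditional probability at most $1/T$ given the walk. Since $0\leq N_T,\ell(t')\leq T$, taking conditional means completes the proof.
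\end{proof}

\begin{proposition}\label{prop:two}
For every $\gamma>0$ there is a $T$ such that, for every initial profile,
\[
\Big(\frac1T\,\E\sum\delta_i\Big)^2\leq\frac{1+\gamma}2\cdot\frac1T\,\E\sum\delta_i^2.
\]
\end{proposition}

\begin{proof}
Put $J(s)=\sum_{i:s_i=s}\delta_i$ and $\nabla J(e)=J(e+\half)-J(e-\half)$, so that $W_T=W_0+\nabla J$. Run a second profile $\bar W$ along the same walk, and mark its quantities with a bar. Step $i$ lowers the sum of $W(e)\bar W(e)$ over the two affected edges by $2\delta_i\bar\delta_i$. Expanding $\sum_e(W_T\bar W_T-W_0\bar W_0)$ and summing by parts, we get
\begin{equation}\label{eq:bilinear}
2\sum\delta_i\bar\delta_i=\langle g_0,\bar J\rangle+\langle\bar g_0,J\rangle-\langle\nabla J,\nabla\bar J\rangle,
\end{equation}
where the brackets denote sums over sites or edges. Taking $\bar W=W$ and using $\langle g_0,J\rangle-\|\nabla J\|^2=\langle g_T,J\rangle\geq0$ gives
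\begin{equation}\label{eq:energy}
\half\|\nabla J\|^2\leq\sum\delta_i^2\leq\langle g_0,J\rangle.
\end{equation}

Now choose $\bar W_0(e)=e$. Its gaps are $\bar g_0=1$, and it is the slope of the height $\bar h_0(t)=t^2/2$. The gaps of a profile evolve like the distribution of the forward particle. Heights are updated by taking the mean of their neighbors, so $\bar h_T(t)=t^2/2+\bar J(t)$ is the conditional mean of $z_T^2/2$ for the backward particle started at $t$. Hence
\begin{equation}\label{eq:dual}
\sum\delta_i=\half\sum_tg_0(t)N^{\to}(t),\qquad\bar J(t)=\half N^{\leftarrow}(t).
\end{equation}

On the event in Lemma~\ref{lemma:particle}, $\bar J$ is supported on $O(T^{0.51})$ sites. As $\sum_t\ell(t)=T$, it follows that $\sum_t\bar J(t)=T/2+O(T^{0.91})$. Also $|\bar J(t\pm m)-\bar J(t)|\leq T^{0.4}$ for $m=\lfloor T^{0.2}\rfloor$. Since $t^2/2+\bar J(t)$ is convex, this implies $|\nabla\bar J|\leq T^{0.4}/m+m=O(T^{0.2})$. Off the event, these quantities are bounded by powers of $T$. Together with \eqref{eq:energy} for $\bar W$, this shows that
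\begin{equation}\label{eq:linear}
\E\sum\bar\delta_i^2\leq T/2+o(T),\qquad\E\|\nabla\bar J\|^2=O(T^{0.91}).
\end{equation}

Put $V=(T\,\E\sum\delta_i^2)^{1/2}$, so that $\E\sum\delta_i\leq V$, and fix $K>1$. In what follows, $o(1)$ is uniform in $W_0$. For $|t|\leq K\sqrt T$, the local central limit theorem gives $\E\ell(t)\geq c_K\sqrt T$. By Lemma~\ref{lemma:particle}, therefore, $\E N^{\leftarrow}(t)\geq(1-o(1))\E N^{\to}(t)$ for these $t$. The other sites contribute to the first formula in \eqref{eq:dual} only if $\max_i|s_i|>K\sqrt T$. This event has probability at most $K^{-2}$, so by Cauchy--Schwarz their expected contribution is at most $V/K$. Thus
\[
\E\langle g_0,\bar J\rangle\geq\E\sum\delta_i-\{K^{-1}+o(1)\}V.
\]
The second term in \eqref{eq:bilinear} equals $\sum\delta_i$. The third has expectation $o(1)V$, by \eqref{eq:energy} and \eqref{eq:linear}. Consequently
\[
\E\sum\delta_i\leq\E\sum\delta_i\bar\delta_i+\{K^{-1}+o(1)\}V\leq\{2^{-1/2}+K^{-1}+o(1)\}V,
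\]
where the last step uses Cauchy--Schwarz and \eqref{eq:linear}. Choose first $K$ and then $T$ large.
\end{proof}

\section{Proof of global selection}\label{sec:proof}
We return to the Langlie procedure. The following lemma shows that high values in the memory cannot advance past a given position, as long as a weighted area stays positive. The drift $\mu$ may be negative on parts of the interval, and no regularity of $F$ is assumed.

\begin{lemma}\label{lemma:barrier}
Let $0<\theta<1$ and $0<v_0<v_1<1$. Let $\varphi$ be Lipschitz on $[v_0,1]$, with
\begin{equation}\label{eq:area}
\varphi(v_0)>0\qquad\text{and}\qquad\int_{v_0}^x\frac{\varphi(y)}{P_\theta(y)}\diff y>0\quad\text{for all }x\in(v_0,1].
\end{equation}
There is an $\eps_0=\eps_0(\varphi,\theta,v_0)>0$ with the following property. If $0<\eps\leq\eps_0$ and $\mu\geq\eps\varphi$ on $(v_0,1]$, then almost surely there is a finite $C_0$ such that, for all $n$ and $s$,
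\[
f_n^\theta(s)<-C_0\quad\Longrightarrow\quad W_n(s+\half)<v_1.
\]
\end{lemma}

\begin{proof}
Write $P=P_\theta$ and $f_n=f_n^\theta$, and note that $P'=1-2\theta$ is constant. We choose constants $\kappa,\lambda,\gamma,T,K$ in this order, and $\eps$ last. The positive constants $c$ and $C$ depend only on $\varphi,\theta,v_0,\kappa,\lambda$, and $C_T$ may also depend on $T$. We write $\asymp$ for equality up to factors between $c$ and $C$.

\emph{Step 1: the functional.} By \eqref{eq:area}, there is a $\kappa>0$ with $\int_{v_0}^x\varphi/P\geq\kappa(x-v_0)$ on $[v_0,1]$. Put
\[
\beta(x)=2\int_{v_0}^x\frac\varphi P-\kappa(x-v_0)\geq\kappa(x-v_0).
\]
Choose $\lambda$ so large that $\lambda\kappa\geq\max(\beta')^2$ and $q=1+\lambda/\beta'(v_0)\geq3$. Since $2\varphi/P=\beta'+\kappa$, we have $4\lambda(\lambda+2\varphi/P)\geq(2\lambda+\beta')^2+3\lambda\kappa$. We can therefore fix $\gamma>0$ with
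\begin{equation}\label{eq:margin}
(1+\gamma)(2\lambda+\beta')^2-4\lambda(\lambda+2\varphi/P)\leq-2\lambda\kappa\quad\text{on }[v_0,1].
\end{equation}
Let $T$ be given by Proposition~\ref{prop:two}. For $x>v_0$ define
\[
G(x)=\exp\Big(-\lambda\int_x^1\frac1\beta\Big),\qquad A(x)=P(x)\int_{v_0}^x\frac G{P^2},\qquad B(x)=\half\beta(x)G(x),
\]
and let all three vanish for $x\leq v_0$. Differentiation gives
\begin{equation}\label{eq:derivatives}
PA'-P'A=G,\qquad A''=\frac{\lambda G}{\beta P},\qquad2B'=(\lambda+\beta')G.
\end{equation}
Write $u=(x-v_0)^+$. As $\beta'$ is Lipschitz, $1/\beta=1/\{\beta'(v_0)u\}+O(1)$, so $G\asymp u^{q-1}$. It follows that $A$ is convex, that $A\asymp B\asymp u^q$ and that $A''\asymp u^{q-2}$. Moreover, $A',B'=O(u^{q-1})$, $A'''=O(u^{q-3})$ and, almost everywhere, $B''=O(u^{q-2})$.

With $\omega_n=\exp(-\lambda\eps f_n)$, define
\[
\Lambda_n=\sum_e\omega_n(e)\big\{A(W_n(e))+\eps\sgn(s_n-e)B(W_n(e))\big\}.
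\]
The terms vanish far to the left and decay geometrically to the right. For small $\eps$, each is at least $\half\omega_n(e)A(W_n(e))\geq0$. We shall show that $(\Lambda_{kT})_{k\geq0}$ is a supermartingale.

\emph{Step 2: a single trial.} Split a trial into the move of the walk and the averaging that follows. Suppose that the walk is at $s$ with input $x$, and put $t=\lambda\eps P(x)/2$. A step to the right changes $\Lambda$ by $2\eps\omega(s)e^{-t}B(x)$, and a step to the left changes it by $-2\eps\omega(s)e^tB(x)$. Since $\mu(x)\geq-C\eps$ whenever $B(x)\neq0$, the conditional mean of this change, divided by $\omega(s)$, is
\begin{equation}\label{eq:move}
-2\eps B(x)\{\sinh t+\mu(x)\cosh t\}\leq-\eps B(x)\{\lambda\eps P(x)+2\mu(x)\}+C\eps^3u^q.
\end{equation}

Next, the values $x'-\delta$ and $x'+\delta$ at the new site $s'$ are both replaced by the new input $x'$. This adds $P'\delta/2$ to $f$ at each of the two edges and leaves it unchanged at all others. With $t'=\lambda\eps P(x')/2$, the change in $\Lambda$, divided by the new value of $\omega(s')$, is
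\begin{equation}\label{eq:average}
\begin{split}
\Delta={}&e^{t'}(A+\eps B)(x')+e^{-t'}(A-\eps B)(x')\\
&-e^{\lambda\eps P'\delta/2}\big\{e^{t'}(A+\eps B)(x'-\delta)+e^{-t'}(A-\eps B)(x'+\delta)\big\}.
\end{split}
\end{equation}
Put $y=(x'+\delta-v_0)^+$, $d=\min(\delta,y)$ and $\Gamma=y^{q-2}d^2$. Restricting the following integral to $d/4\leq x'+\delta-w\leq d/2$ shows that
\[
A(x'+\delta)+A(x'-\delta)-2A(x')=\int A''(w)(\delta-|w-x'|)^+\diff w\geq c\Gamma.
\]
The increments of $A$ and $B$ in \eqref{eq:average} are $O(y^{q-1}d)$, and $\delta y\leq d$. Hence $\Delta\leq-c\Gamma+C\eps y^{q-1}d$. Since $x$ is one of $x'\pm\delta$, we have $u\leq y\leq u+2d$, and so $y^q\leq C(u^q+\Gamma)$. By Young's inequality, for small $\eps$,
\begin{equation}\label{eq:crude}
\Delta\leq-c\Gamma+C\eps^2u^q,\qquad\{(x'-v_0)^+\}^q\leq C(u^q+\Gamma).
\end{equation}

\emph{Step 3: irregular blocks.} Condition on the past at the start of a block of $T$ trials. Number its trials $i=1,\dots,T$, with inputs $x_i$ and corresponding quantities $u_i,\delta_i,\Gamma_i,\Delta_i$. Let $\mathcal D$ be the expected change in $\Lambda$ over the block, divided by the initial weight $\omega$ at the position of the walk. During the block, the weight at the position of the walk changes by a factor $1+O(T\eps)$. The second bound in \eqref{eq:crude} gives $u_i^q\leq C_T(u_1^q+\sum_j\Gamma_j)$. So, for small $\eps$, \eqref{eq:move} and \eqref{eq:crude} imply
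\begin{equation}\label{eq:block}
\mathcal D\leq-c\,\E\sum\Gamma_i-c\eps\,\E\sum\mu(x_i)^+u_i^q+C_T\eps^2u_1^q.
\end{equation}
If $u_1=0$, this is at most zero. Assume that $u_1>0$.

Let $K\geq1+\max|\varphi|$, and call trial $i$ \emph{irregular} if $\mu(x_i)>K\eps$ or $\delta_i>K\eps u_1$. We require $KT\eps\leq1/3$. Suppose that one of the $2^T$ outcome sequences contains an irregular trial, and let $i$ be its first. Then $u_j\geq u_1/2$ for $j\leq i$, and each of the first $i-1$ outcomes has conditional probability at least $1/3$.

If $\mu(x_i)>K\eps$, the second term in \eqref{eq:block} is at most $-c3^{-T}K\eps^2u_1^q$. Otherwise the $i$th outcome also has conditional probability at least $1/3$, and it gives $y\geq u_1/2$ and $d\geq K\eps u_1$. The first term is then at most $-c3^{-T}K^2\eps^2u_1^q$. As $c$ and $C_T$ do not depend on $K$, we can fix $K$ so that $\mathcal D\leq0$ in both cases.

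\emph{Step 4: regular blocks.} Suppose now that no outcome sequence contains an irregular trial. In this step, implied constants may depend on $T$ and $K$. Each sequence has probability $2^{-T}\{1+O(\eps)\}$, and along each of them $\delta_i$ and $x_i-x_1$ are $O(\eps u_1)$. Taylor expansion of \eqref{eq:average}, with all functions evaluated at $x_1$, gives
\[
\Delta_i=-A''\delta_i^2+\eps(\lambda PA'-\lambda P'A+2B')\delta_i+O(\eps^3u_1^q).
\]
By \eqref{eq:derivatives}, the expression in parentheses equals $(2\lambda+\beta')G$. Since $\mu\geq\eps\varphi$, the bound \eqref{eq:move} is at most $-\eps^2(\lambda P+2\varphi)B+O(\eps^3u_1^q)$.

For $k=1,2$, let $m_k$ be the mean of $T^{-1}\sum\delta_i^k$ under fair outcomes. Proposition~\ref{prop:two} gives $m_2\geq2m_1^2/(1+\gamma)$. Maximizing over $m_1$, and then using \eqref{eq:derivatives} and \eqref{eq:margin}, we obtain
\begin{align*}
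\mathcal D/T&\leq-A''m_2+\eps(2\lambda+\beta')Gm_1-\eps^2(\lambda P+2\varphi)B+O(\eps^3u_1^q)\\
&\leq\eps^2\,\frac{\beta PG}{8\lambda}\big\{(1+\gamma)(2\lambda+\beta')^2-4\lambda(\lambda+2\varphi/P)\big\}+O(\eps^3u_1^q)\\
&\leq-\tfrac14\kappa\eps^2\beta PG+O(\eps^3u_1^q).
\end{align*}
As $\beta PG\asymp u_1^q$, this is negative for small $\eps$.

\emph{Step 5: conclusion.} The nonnegative supermartingale $(\Lambda_{kT})$ is almost surely bounded. If $W_{kT}(e)\geq v_1$, then $\half A(v_1)\exp\{-\lambda\eps f_{kT}(e)\}\leq\Lambda_{kT}$. So $f_{kT}(e)$ is bounded below, uniformly over such $k$ and $e$. For $kT\leq n<(k+1)T$ we have $W_n(e)\leq W_{kT}(e+T)$ and $|f_n(e)-f_{kT}(e+T)|\leq2T$. This extends the bound to all times.
\end{proof}

The lemma confines part of the memory to a neighborhood of one crossing. Lemmas~\ref{lemma:uphill} and~\ref{lemma:growth} turn this into convergence, without any further decrease of $\eps$.

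\begin{theorem}\label{thm:main}
Let $\varphi$ be Lipschitz on $[0,1]$ and let $0<\theta<1$. Suppose that
\[
\Psi_\theta(x)=\int_0^x\frac{\varphi(y)}{(1-\theta)y+\theta(1-y)}\diff y
\]
has a unique minimizer $x^*$ on $[0,1]$, that $0<x^*<1$, and that $x^*$ is an isolated zero of $\varphi$. Then there are $\eps_0,\eta>0$, depending only on $\varphi$ and $\theta$, with the following property. Let $0<\eps\leq\eps_0$, and let $F$ be a Lipschitz response curve with $F(0)<\half<F(1)$ and
\begin{equation}\label{eq:domination}
2F-1\leq\eps\varphi\quad\text{on }[0,x^*],\qquad2F-1\geq\eps\varphi\quad\text{on }[x^*,1].
\end{equation}
Put $I_n=\{s\in\Z:|r_n(s)-\theta|\leq\eta\}$. Then, almost surely, the fraction of visited sites that lie in $I_n$ is eventually bounded away from zero, and
\[
\max_{s\in I_n}\,|W_n(s\pm\half)-x^*|\longrightarrow0.
\]
If $F'(x^*)$ exists and is positive, this maximum is almost surely $O(n^{-1/4}\log^2n)$. When $\theta=\half$, the same convergence and rate hold for $|\widehat\xi_n-x^*|$.
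\end{theorem}

\begin{proof}
Choose $v_1\in(x^*,1)$ with $\varphi>0$ on $(x^*,v_1]$. On $[v_1,1]$, the function $\Psi_\theta-\Psi_\theta(x^*)$ has a positive minimum. So if $v_0\in(x^*,v_1)$ is close enough to $x^*$, then \eqref{eq:area} holds for all parameters near $\theta$. Fix $\eta$ with $0<2\eta<\min(\theta,1-\theta)$ so that it holds for $\theta+2\eta$, and so that the reflected condition holds for $\theta-2\eta$. Take $\eps_0$ from the two corresponding applications of Lemma~\ref{lemma:barrier}.

Every site in $I_n$ has been visited, since $0<r_n<1$ there. By \eqref{eq:height} and \eqref{eq:f}, $I_n$ contains all $s$ with $|f_n^\theta(s)|\leq\eta h_n(0)$. There are at least $2\eta h_n(0)-1$ of these, so Lemma~\ref{lemma:growth} gives the claim about the size of $I_n$.

By reflection, it remains to bound $W_n(s+\half)$ from above for $s\in I_n$. Write $f_i=f_i^{\theta+2\eta}$, let $C_0$ be as in Lemma~\ref{lemma:barrier}, and for $t>0$ put
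\[
\psi(t)=\sup\{x-x^*:x^*\leq x\leq v_1,\ \mu(x)<t\}.
\]
By \eqref{eq:domination}, $\psi(t)\to0$ as $t\to0$. If $F'(x^*)>0$, then $\psi(t)\leq Ct$. Set $m=\lfloor\eta h_n(0)/3\rfloor$. For large $n$, Lemma~\ref{lemma:growth} gives $m\geq cn^{1/4}>C_0$.

Fix $s\in I_n$ and put $z=s+m$. Then $f_n(s)\leq-\eta h_n(0)$, so $f_n(z)\leq-2m$. In particular $r_n(z)<1$, and $z$ has been visited. Let $k\leq n$ be the time of the last visit. We claim that
\begin{equation}\label{eq:claim}
W_k(z-D-\half)\leq x^*+\psi(4D^{-1}\log n),\qquad1\leq D\leq m.
\end{equation}
If $z-D$ has not been visited by time $k$, the left side is zero. Otherwise let $j$ be the last visit to $z-D$ before $k$. Neither $h_i(z-D)$ nor $W_i(z-D-\half)$ changes for $j\leq i\leq k$. For these $i$,
\[
f_i(z)\leq f_k(z-D)+D\leq f_k(z)+D=f_n(z)+D\leq-m,
\]
and hence $W_i(z+\half)<v_1$. Let $k'\leq k$ be the first visit to $z$ after $j$. All inputs $X_i$ with $j<i\leq k'$ are taken at sites in $[z-D,z)$, so they lie between $W_k(z-D-\half)$ and $v_1$. By Lemma~\ref{lemma:uphill}, one of them has $\mu(X_i)<4D^{-1}\log n$. This proves \eqref{eq:claim}.

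Now $h_n(z)=h_k(z)$ and $h_n(s)\geq h_k(s)$. By convexity and \eqref{eq:claim},
\[
W_n(s+\half)\leq\frac{h_n(z)-h_n(s)}m\leq\frac{h_k(z)-h_k(s)}m\leq x^*+\frac1m+\frac1m\sum_{D=1}^m\psi\Big(\frac{4\log n}D\Big).
\]
The bound does not depend on $s$. It tends to $x^*$ because $\psi$ is bounded and $m/\log n\to\infty$. If $\psi(t)\leq Ct$, it is $x^*+O(n^{-1/4}\log^2n)$. Finally, $0\in I_n$ when $\theta=\half$, so the last assertion follows from Proposition~\ref{prop:profile}.
\end{proof}

\begin{corollary}\label{cor:cases}
Let $F$ be Lipschitz, with $F(0)<\half<F(1)$, finitely many crossings and a unique minimizer $x^*$ of \eqref{eq:risk}. In each of the cases (i)--(iii) of the introduction, $\widehat\xi_n\to x^*$ almost surely. If $F'(x^*)>0$, then almost surely $\widehat\xi_n-x^*=O(n^{-1/4}\log^2n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\theta=\half$, for which $P_\theta$ is constant. In case (i), take $\varphi=2F-1$ and $\eps=\min(\eps_0,1)$. In case (ii), extend $\varphi$ continuously by constants to $[0,1]$. The constant on the left is negative and the one on the right is positive, so $\Psi_{1/2}$ and $\mathcal R$ have the same minimizer. Condition \eqref{eq:domination} follows from the monotonicity of $F$ outside the interval. In case (iii), the recorded outcomes have response curve $\half+\eps(F-\half)$, which satisfies \eqref{eq:domination} with $\varphi=2F-1$.
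\end{proof}

For example, suppose in case (ii) that there are three crossings $x_1<x_2<x_3$, and that $F-\half$ changes sign at each. Then $\widehat\xi_n\to x_1$ if $\int_{x_1}^{x_3}\varphi>0$, and $\widehat\xi_n\to x_3$ if $\int_{x_1}^{x_3}\varphi<0$. If $\int_{x_1}^{x_3}\varphi/P_\theta$ takes both signs as $\theta$ varies, then for small $\eps$ each of $x_1$ and $x_3$ permanently occupies a positive fraction of the memory.

\begin{remark}
Some restriction on the reversals is necessary. Let $F(0)=0$ and $F(1)=1$, let $F=1$ on $[0.01,0.26]\cup[0.5,0.51]$ and $F=0$ on $[0.27,0.49]\cup[0.52,0.99]$, and interpolate linearly. Then $x^*=0.995$. Since $Y_{p_n}=-Y_n$, each input is the mean of an earlier failure level (or $0$) and an earlier success level (or $1$). By induction, all inputs lie in $[0,0.26]\cup[0.5,0.51]$ and all failures occur below $0.01$. The inputs therefore never approach $x^*$, unless coin tosses are added as in case (iii).
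\end{remark}

For monotone curves, Lemma~\ref{lemma:barrier} applies at every level above the median, and smoothness can be dropped.

\begin{proposition}\label{prop:cdf}
Let $F$ be nondecreasing with $0<F(0)$ and $F(1)<1$. Suppose that $F<\half$ to the left of some $\xi\in(0,1)$ and $F>\half$ to its right. Then $\widehat\xi_n\to\xi$ almost surely.
\end{proposition}

\begin{proof}
We first show that $h_n(0)\to\infty$. Fix $0<v'<\xi<v<1$, and consider the event that $h_n(0)\leq M$ for all $n$. By \eqref{eq:height}, there is an integer $L$ such that, on this event, $X_{n+1}>v$ when $s_n\geq L$ and $X_{n+1}<v'$ when $s_n\leq-L$. By the strong law for martingales, the walk then returns to $[-L,L]$ infinitely often. As $F$ is bounded away from $0$ and $1$, the conditional Borel--Cantelli lemma shows that it runs straight from $-L$ to $L$ infinitely often. Each such run adds at least $v-v'$ to $\sum_{|s|\leq L}J_n(s)$. This sum is at most $(2L+1)M$ by \eqref{eq:height}, so the event has probability zero.

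Now take any $\xi<v_0<v_1<1$. Apply Lemma~\ref{lemma:barrier} with $\varphi=1$, $\theta=3/4$ and a small $\eps\leq\mu(v_0)$. Since $f_n^{3/4}(0)=-h_n(0)/2\to-\infty$, we get $\widehat\xi_n\leq W_n(\half)<v_1$ for all large $n$. Let $v_1$ decrease to $\xi$ along a sequence, and use reflection.
\end{proof}

For sensitivity testing, these results mean that the non-convergence found by \citet{christensen} does not tie the Langlie procedure to a parametric model. Under the conditions of Proposition~\ref{prop:cdf}, the last input chosen at overall balance is a strongly consistent estimator of the median, just as the last input is in the Robbins--Monro procedure. When the response curve has shallow reversals, the same estimator also converges to the best threshold, whereas a local recursion may settle on another crossing. Our constant $\eps_0$ is not explicit, and we have not determined which crossing the procedure selects when the reversals are deep and no coin tosses are added.

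\end{document}
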